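\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand*{\xh}{\hat{x}}
\newcommand*{\xhp}{\hat{x}'}
\newcommand*{\xhpp}{\hat{x}''}
\DeclareMathOperator{\artanh}{artanh}

\title{The Information Bottleneck's ODE Revisited:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solutions of the Information Bottleneck (IB) equations move with the tradeoff
parameter $\beta$ according to an Ordinary Differential Equation (ODE). Agmon wrote
this ODE in log-decoder coordinates, by computing four Jacobian blocks and the
$\beta$-derivative of a Blahut-Arimoto iteration one after another. We obtain all of
them from one application of the quotient rule, by differentiating the joint
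distribution that the iteration produces. The proof takes a few lines and needs no
additional assumption.

The calculation also shows that the ODE as printed needs two corrections: its
right-hand side has the wrong sign, and two Jacobian blocks carry an extra factor
$1-\beta$. We prove the corrected equation, and show by exact solutions that both
corrections are necessary. The extra factor has no effect precisely when the cluster
masses are stationary, as they are in the example on which the ODE was tested.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Information Bottleneck (IB) asks for a compressed version $\hat X$ of a variable
$X$ which remains informative about a second variable $Y$. Fix a distribution
$p(x)p(y|x)$ on finite alphabets $\mathcal X\times\mathcal Y$, with $p(x)>0$, and an
alphabet $\hat{\mathcal X}$ of $T$ \textit{clusters}. Tishby, Pereira and Bialek
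\cite{tishby} minimize $I(X;\hat X)-\beta I(Y;\hat X)$ over \textit{encoders}
$p(\xh|x)$, for $\beta>0$, and arrive at the \textit{IB Equations}
\begin{align}
  p(\xh|x) &= \frac{p(\xh)}{Z(x,\beta)}
     \exp\big\{-\beta D_{KL}\big[p(y|x)\,\|\,p(y|\xh)\big]\big\}\;,
     \label{eq:enc}\\
  p(y|\xh) &= \sum_x p(y|x)\,p(x|\xh)\;, \label{eq:dec}\\
  p(\xh) &= \sum_x p(\xh|x)\,p(x)\;. \label{eq:mrg}
\end{align}
Here $Z$ normalizes the encoder, and $p(x|\xh)$ is given by Bayes' rule. A
\textit{decoder} $p(y|\xh)$ and a \textit{marginal} $p(\xh)$ which solve these
equations form an \textit{IB root}. Evaluating the right-hand sides at an arbitrary
decoder and marginal gives a new such pair. This map is one Blahut-Arimoto iteration,
denoted $BA_\beta$, and its fixed points are the IB roots.

Suppose that a root $\bm z(\beta)$ varies differentiably. The chain rule turns
$\bm z(\beta)=BA_\beta(\bm z(\beta))$ into
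\begin{equation}\label{eq:implicit}
  \big(I-D_{\bm z}BA_\beta\big)\,\frac{d\bm z}{d\beta}=D_\beta BA_\beta\;.
\end{equation}
The main theorem of Agmon \cite[Theorem 1]{agmonIB} makes \eqref{eq:implicit} explicit
when $\bm z$ consists of the logarithms of the decoder and the marginal. The result is
the \textit{IB ODE}, on which the root-tracking algorithm of that paper is built.
According to \cite{agmonIB}, the ODE first appeared, in another form, in the thesis
\cite{agmonThesis}. Its rate-distortion (RD) counterpart is in \cite{agmonRD}. Earlier,
Parker, Gedeon and Dimitrov \cite{parker} followed solution branches of IB-like
problems numerically, and Elidan and Friedman \cite[Section 4.3]{elidan}
differentiated the fixed-point equations of an IB variant for the same purpose. Both
work with encoders.

All the work in Agmon's theorem lies in finding the two derivatives of $BA_\beta$. The
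only derivation of them in these coordinates that we know of is
\cite[Appendices B.1--B.3]{agmonIB}, which runs to more than fifty numbered
equations.\footnote{Numbering and formulas attributed to \cite{agmonIB} are those of
its arXiv version. We have not consulted its journal version or the thesis
\cite{agmonThesis}.} It splits an iteration into five intermediate quantities,
differentiates each dependency between them, and sums over paths in the dependency
graph, once for each of four Jacobian blocks. A further calculation handles $\beta$.

We differentiate just one object, the joint distribution of $(X,Y,\hat X)$ produced by
an iteration. Each output of $BA_\beta$ is a marginal of this distribution or a ratio
of two marginals, and marginalization commutes with differentiation. Each input,
$\beta$ included, enters only through a single exponent, which is affine in that input.
So the same formula gives every row and every column of both derivatives.

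The underlying device is classical. That the logarithmic derivative of a marginal is a
conditional mean of the joint logarithmic derivative is Fisher's identity
\cite{fisher}, familiar from the analysis of the EM algorithm \cite{dlr,louis}. In the
IB, Wu and Fischer \cite{wu} use such conditional means of a relative perturbation to
expand the Lagrangian. For RD, where there is no decoder to update, the Jacobian of an
iteration is computed by Agmon et al.\ \cite[Appendix A]{abot} and by Wang
\cite[Theorem 11]{wang}. The latter calculation, which subtracts a conditional mean
from a logarithmic perturbation, is close to ours and corresponds to one of our four
blocks. None of these results is assumed below.

One caveat concerns the statement itself. \textit{As printed, the formula in
\cite[Theorem 1]{agmonIB} is false}. It differs from the explicit form of
\eqref{eq:implicit} by a sign on the right, and by a factor $1-\beta$ in two blocks on
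the left. What we prove is the corrected theorem, under the original hypotheses.
Section \ref{sec:joint} defines the joint distribution, and Section \ref{sec:ode}
contains the theorem and its entire proof. Section \ref{sec:printed} and the appendices
serve only to compare it with the printed formula and to show that neither correction
can be dropped.

\paragraph*{Notations.}
Logarithms are natural, $0\log 0=0$, and $\delta$ is Kronecker's delta. Marginals and
conditionals of a joint distribution are denoted by the same letter and told apart by
their arguments. The distributions of a root at $\beta$ are written $p_\beta$. As in
\cite{agmonIB}, unprimed indices label the rows of a matrix and singly primed ones its
columns.

\section{An iteration as a joint distribution}
\label{sec:joint}

In this section we write $BA_\beta$ in log-decoder coordinates, in a form that is ready
for differentiation.

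\medskip
Let $\bm z=\big(\log r(y|\xh),\,\log m(\xh)\big)$ be any point of
$\mathbb R^{T(|\mathcal Y|+1)}$. Its coordinates are independent variables, so the
input decoder $r$ and marginal $m$ need not be normalized. Set
\begin{equation}\label{eq:h}
  d(x,\xh):=\sum_y p(y|x)\log\frac{p(y|x)}{r(y|\xh)}\;,\qquad
  h(x,\xh):=\log m(\xh)-\beta\,d(x,\xh)\;,
\end{equation}
and define a probability distribution by
\begin{equation}\label{eq:q}
  q(x,y,\xh):=p(x)\,p(y|x)\,\frac{e^{h(x,\xh)}}{\sum_{\xhpp}e^{h(x,\xhpp)}}\;.
\end{equation}
The fraction is the encoder $q(\xh|x)$ which \eqref{eq:enc} assigns to $(r,m)$.
Equations \eqref{eq:dec} and \eqref{eq:mrg} then return $q(y|\xh)$ and $q(\xh)$. That
is,\footnote{This is the iteration of \cite[Algorithm 1]{agmonIB}, which Appendix B
there differentiates. The closed formula in Appendix A there divides $q(y,\xh)$ by
$m(\xh)$ in place of $q(\xh)$. The two expressions agree at a root.}
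\begin{equation}\label{eq:BA}
  BA_\beta(\bm z)=\big(\log q(y|\xh),\;\log q(\xh)\big)
  =\big(\log q(y,\xh)-\log q(\xh),\;\log q(\xh)\big)\;.
\end{equation}
We assume that $p(y)>0$ for all $y$. By \eqref{eq:dec}, this is automatic if there is a
root with a positive decoder. Then $q(y,\xh)>0$ everywhere, and so \eqref{eq:BA} is
smooth in $(\bm z,\beta)$.

At a root, the encoder, inverse encoder, decoder and marginal of $q$ are those of
$p_\beta$, and $d(x,\xh)=D_{KL}\big[p(y|x)\,\|\,p_\beta(y|\xh)\big]$.

\section{The derivatives of an iteration and the IB's ODE}
\label{sec:ode}

We first write down the coefficients of the ODE, and then prove that they are the
derivatives of \eqref{eq:BA}.

\medskip
Define a square matrix $J$ and a vector $\bm b$, both of order $T(|\mathcal Y|+1)$, by
\begin{align}
  J&:=\sum_x q(x|\xh)\,\big[\delta_{\xh,\xhp}-q(\xhp|x)\big]
   \begin{pmatrix}\dfrac{p(y|x)}{q(y|\xh)}-1\\[10pt]1\end{pmatrix}
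   \begin{pmatrix}\beta\,p(y'|x)&\;1\end{pmatrix}\;, \label{eq:J}\\[4pt]
  \bm b&:=-\sum_{x,\xhpp} q(x|\xh)\,\big[\delta_{\xh,\xhpp}-q(\xhpp|x)\big]
   \begin{pmatrix}\dfrac{p(y|x)}{q(y|\xh)}-1\\[10pt]1\end{pmatrix}
   d(x,\xhpp)\;. \label{eq:b}
\end{align}
The upper rows are indexed by $(y,\xh)$ and the lower ones by $\xh$. The left columns
of $J$ are indexed by $(y',\xhp)$ and the right ones by $\xhp$. Thus, the $2\times2$
product in \eqref{eq:J} lists a general entry of each of its four blocks.

\begin{thm}[The IB's ODE; corrected form of {\cite[Theorem 1]{agmonIB}}]
\label{thm:ode}
At every $(\bm z,\beta)$, one has $D_{\bm z}BA_\beta=J$ and $D_\beta BA_\beta=\bm b$.
If $\beta\mapsto\big(p_\beta(y|\xh),p_\beta(\xh)\big)$ is a differentiable path of IB
roots, then wherever all of its coordinates are non-zero, the vector
\[
  \bm v:=\left(\frac{d\log p_\beta(y|\xh)}{d\beta},\;
               \frac{d\log p_\beta(\xh)}{d\beta}\right)_{y,\xh}
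\]
exists and satisfies
\begin{equation}\label{eq:ode}
  (I-J)\,\bm v=\bm b\;,
\end{equation}
with $J$ and $\bm b$ evaluated at the root, where $q=p_\beta$.
\end{thm}

\begin{proof}
Let $\partial$ be the partial derivative with respect to $\beta$ or to any one
coordinate of $\bm z$. The quotient rule, applied to \eqref{eq:q}, gives
\begin{equation}\label{eq:score}
  \partial q(x,y,\xh)=q(x,y,\xh)\,\sigma(x,\xh)\;,\qquad
  \sigma(x,\xh):=\sum_{\xhpp}\big[\delta_{\xh,\xhpp}-q(\xhpp|x)\big]\,
  \partial h(x,\xhpp)\;.
\end{equation}
Sum this over $x$ and divide by $q(y,\xh)$. Likewise, sum it over $x$ and $y$ and
divide by $q(\xh)$. Since $q(x,y,\xh)=q(\xh)\,q(x|\xh)\,p(y|x)$, the results are
\begin{equation}\label{eq:marginals}
  \partial\log q(y,\xh)=\sum_x q(x|\xh)\,\sigma(x,\xh)\,\frac{p(y|x)}{q(y|\xh)}\;,
  \qquad
  \partial\log q(\xh)=\sum_x q(x|\xh)\,\sigma(x,\xh)\;.
\end{equation}
By \eqref{eq:BA}, their difference gives the upper rows of $\partial BA_\beta$, and the
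second gives its lower rows. The values of $\partial h$ are read off \eqref{eq:h}:
\[
  \frac{\partial h(x,\xhpp)}{\partial\log r(y'|\xhp)}
     =\beta\,p(y'|x)\,\delta_{\xhp,\xhpp}\;,\qquad
  \frac{\partial h(x,\xhpp)}{\partial\log m(\xhp)}=\delta_{\xhp,\xhpp}\;,\qquad
  \frac{\partial h(x,\xhpp)}{\partial\beta}=-d(x,\xhpp)\;.
\]
With these three values in $\sigma$, the vector $\partial BA_\beta$ is respectively a
left column of \eqref{eq:J}, a right column of \eqref{eq:J}, and \eqref{eq:b}.

Finally, near a point where the path is positive, its logarithm $\bm z(\beta)$ is
differentiable and satisfies $\bm z(\beta)=BA_\beta(\bm z(\beta))$. Hence
$\bm v=J\bm v+\bm b$ by the chain rule.
\end{proof}

The root need not be optimal, its clusters need not be distinct, $p(y|x)$ may have
zeros, and $I-J$ may be singular. The whole Jacobian is obtained, including the
directions which violate normalization.

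The product form \eqref{eq:J} also gives a quick way to test $I-J$ for singularity with
a smaller matrix. The following is the counterpart for $J$ of
\cite[Lemma 2]{agmonIB}.

\begin{cor}\label{cor:S}
Let $S$ be the square matrix of order $T|\mathcal Y|$ with entries
\[
  S_{(y,\xh),(y',\xhp)}:=\sum_x q(x|\xh)\,\big[\delta_{\xh,\xhp}-q(\xhp|x)\big]
  \Big[\beta\,\frac{p(y|x)}{q(y|\xh)}+1-\beta\Big]\,p(y'|x)\;.
\]
Then $\bm w\mapsto\big(\bm w,\;\beta^{-1}\sum_y w_{y,\xh}\big)$ is an isomorphism from
the left kernel of $I-S$ onto that of $I-J$.
\end{cor}

\begin{proof}
Let $M$ consist of the left columns of $J$ divided by $\beta$, and let $N$ be the
linear map $(\bm a,\bm u)\mapsto(\beta a_{y,\xh}+u_{\xh})_{y,\xh}$. Then $S=NM$, while
$J=MN$ because $\sum_{y'}p(y'|x)=1$. So $\bm w\mapsto\bm wN$ and
$\bm w'\mapsto\bm w'M$ are mutually inverse maps between the two left kernels. The
stated map is $\bm w\mapsto\beta^{-1}\bm wN$.
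\end{proof}

\section{On the printed form of the ODE}
\label{sec:printed}

We now locate the two differences between Theorem \ref{thm:ode} and the formula in
\cite{agmonIB}, and determine when they matter.

\medskip
Let $\tilde J$ be $J$ with its $T$ right columns multiplied by $1-\beta$. Appendix
\ref{app:blocks} checks that, at a root, $\tilde J$ is the matrix printed as the
Jacobian in \cite[Equation (13)]{agmonIB}. The right-hand side of
\cite[Equation (16)]{agmonIB} is \eqref{eq:b} without its leading minus sign. So the
printed ODE reads
\begin{equation}\label{eq:printed}
  (I-\tilde J)\,\bm v=-\bm b\;.
\end{equation}

The sign is lost in the last step. Appendix B.3 of \cite{agmonIB} finds
$D_\beta BA_\beta=\bm b$, as we do. For the operator $F=Id-BA_\beta$ used there, the
right-hand side $-D_\beta F$ is therefore $+\bm b$.

The factor $1-\beta$ arises in Appendix B.2 there. The derivative with respect to the
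input marginal includes paths which pass through the input decoder, although that
decoder is an independent coordinate and should be held fixed. In effect, the product
$m(\xh)r(y|\xh)$ is held fixed instead. Indeed, up to a term depending only on $x$ and
$\beta$,
\[
  h(x,\xh)=(1-\beta)\log m(\xh)+\beta\sum_y p(y|x)\log\big[m(\xh)\,r(y|\xh)\big]\;.
\]
By \eqref{eq:score} and \eqref{eq:marginals}, $\tilde J$ is thus the Jacobian of an
iteration whose input is written in the coordinates $\big(\log(mr),\log m\big)$, but
whose output is still written in log-decoder coordinates.

For a direct check that the factor does not belong in log-decoder coordinates, take
$T\ge2$ and $r(y|\xh)=p(y)$ for all $\xh$. With any normalized $m$, this is a root at
every $\beta$. An iteration merely normalizes the marginal,
$q(\xh)=m(\xh)/\sum_{\xhpp}m(\xhpp)$. So the lower-right Jacobian block is non-zero
and does not depend on $\beta$.

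\begin{prop}\label{prop:printed}
Consider paths of roots as in Theorem \ref{thm:ode}, and let
$\bm u:=\big(\frac{d}{d\beta}\log p_\beta(\xh)\big)_{\xh}$ be the lower part of $\bm v$.
\begin{enumerate}
\item[(i)] The equation $(I-\tilde J)\bm v=\bm b$ holds at a point of a path if and
only if $\bm u=\bm 0$ there.
\item[(ii)] There is a path with two distinct clusters on which
$(I-\tilde J)\bm v=(I-J)\bm v\neq-\bm b$. Thus \eqref{eq:printed} is false, and
correcting only its matrix does not repair it.
\item[(iii)] There is a path with two distinct clusters on which
$(I-\tilde J)\bm v\ne\bm b$. Thus correcting only the sign does not repair it either.
\end{enumerate}
\end{prop}

\begin{proof}
By Theorem \ref{thm:ode},
\[
  (I-\tilde J)\bm v-\bm b=(J-\tilde J)\bm v
  =\beta J\begin{pmatrix}\bm 0\\ \bm u\end{pmatrix},
\]
which vanishes if $\bm u=\bm 0$. Conversely, its lower part is $\beta(I-A)\bm u$, where
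$A(\xh,\xhp):=\sum_x q(x|\xh)q(\xhp|x)$ is a row-stochastic matrix with positive
entries. If $\bm u=A\bm u$, then the largest entry of $\bm u$ is an average of all its
entries with positive weights, so $\bm u$ is constant. The constant is zero, because
$\sum_{\xh}p_\beta(\xh)u_{\xh}=\frac{d}{d\beta}\sum_{\xh}p_\beta(\xh)=0$. This proves
(i).

Appendix \ref{app:bsc} gives a path with $\bm u=\bm 0$ and $\bm b\ne\bm 0$, and another
with $\bm u\ne\bm 0$, both with two distinct clusters. By (i) and Theorem
\ref{thm:ode}, these prove (ii) and (iii).
\end{proof}

The accuracy of the ODE is tested in \cite{agmonIB} on a binary symmetric channel with
a uniform source. Both cluster masses equal $\frac12$ along that path, so by (i) the
test cannot reveal the extra factor. The accuracy reported there suggests that the sign
is wrong only in the text, though we have not examined the accompanying code.

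\section{Concluding remarks}

The IB's ODE follows from the derivative \eqref{eq:score} of one normalized
exponential, summed in two ways. Decoder, marginal and $\beta$ need no separate
treatment, as they differ only in the value of $\partial h$.

For root-tracking, one should use $J$ and $\bm b$ as in \eqref{eq:J} and \eqref{eq:b}.
The singularity test changes accordingly. Lemma 2 of \cite{agmonIB} concerns
$\tilde J$, and the constant $1-2\beta$ in its matrix becomes the $1-\beta$ of
Corollary \ref{cor:S}. As in the original theorem, differentiability of the path is
assumed throughout, and we make no claim about points where it fails.

\appendix
\part*{Appendix}

\section{The Jacobian in block form}
\label{app:blocks}

We rewrite \eqref{eq:J} in the notation of \cite{agmonIB}, for the comparison in
Section \ref{sec:printed}.

\medskip
Along with $A(\xh,\xhp)=\sum_x q(x|\xh)q(\xhp|x)$, put
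\[
  B(\xh,\xhp)_y:=\sum_x q(x|\xh)q(\xhp|x)\,p(y|x)\;,\qquad
  C(\xh,\xhp)_{y,y'}:=\sum_x q(x|\xh)q(\xhp|x)\,p(y|x)p(y'|x)\;.
\]
Then the blocks of $J$ are
\begin{align*}
  J_{(y,\xh),(y',\xhp)}&=\beta\sum_{\xhpp,y''}
     \big(\delta_{\xhpp,\xhp}-\delta_{\xh,\xhp}\big)
     \Big[1-\frac{\delta_{y'',y}}{q(y|\xh)}\Big]C(\xh,\xhpp)_{y',y''}\;,\\
  J_{(y,\xh),\xhp}&=\sum_{y''}
     \Big[1-\frac{\delta_{y'',y}}{q(y|\xh)}\Big]B(\xh,\xhp)_{y''}\;,\\
  J_{\xh,(y',\xhp)}&=\beta\big[\delta_{\xh,\xhp}\,q(y'|\xh)-B(\xh,\xhp)_{y'}\big]\;,\\
  J_{\xh,\xhp}&=\delta_{\xh,\xhp}-A(\xh,\xhp)\;.
\end{align*}
The last two lines follow from \eqref{eq:J} by $\sum_xq(x|\xh)p(y'|x)=q(y'|\xh)$ and
$\sum_xq(x|\xh)=1$. For the first two, insert the definitions of $B$ and $C$ and use
\[
  \sum_{y''}\Big[1-\frac{\delta_{y'',y}}{q(y|\xh)}\Big]p(y''|x)
    =1-\frac{p(y|x)}{q(y|\xh)}\;,\qquad
  \sum_{\xhpp}\big(\delta_{\xhpp,\xhp}-\delta_{\xh,\xhp}\big)q(\xhpp|x)
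    =q(\xhp|x)-\delta_{\xh,\xhp}\;.
\]
The first line becomes the upper-left entry of \eqref{eq:J}. The second becomes its
upper-right entry without the $\delta_{\xh,\xhp}$ term. That term is zero, since
$\sum_x q(x|\xh)\big[\frac{p(y|x)}{q(y|\xh)}-1\big]=0$.

At a root, these are the four expressions in \cite[Equation (13)]{agmonIB}, except that
the second and the fourth are multiplied there by $1-\beta$.

\section{Exact roots for a binary symmetric channel with a biased source}
\label{app:bsc}

We construct the two paths used in Proposition \ref{prop:printed}. The solution of this
channel goes back to Witsenhausen and Wyner \cite[Section IV.A]{ww}. We need only that
the formulas below are roots, and verify this directly.

\medskip
Take all three alphabets to be $\{-1,1\}$. For $0<\rho<1$ and $0\le\mu<1$, let
$p(x)=\frac12(1+\mu x)$ and $p(y|x)=\frac12(1+\rho xy)$. For $\mu<s<1$, define
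\[
  r(y|\xh):=\tfrac12\big(1+\rho s\,y\xh\big)\;,\qquad
  m(\xh):=\tfrac12\Big(1+\frac{\mu}{s}\,\xh\Big)\;,\qquad
  \kappa:=\rho\artanh(\rho s)>0\;.
\]
All these coordinates are positive, and the two decoders are distinct.

For $\epsilon=\pm1$ and $|c|<1$, one has
$1+c\epsilon=\sqrt{1-c^2}\,e^{\epsilon\artanh c}$. Together with
$\sum_y p(y|x)\,y=\rho x$, this shows that $d(x,\xh)+\kappa x\xh$ depends on neither
$x$ nor $\xh$. By the same identity, $e^{h(x,\xh)}$ is proportional to
$m(\xh)(1+\tau x\xh)$, where $\tau:=\tanh(\beta\kappa)$. Hence
\[
  q(x,\xh)=\frac{1+\mu x}{1+\mu x\tau/s}\cdot m(\xh)\,\frac{1+\tau x\xh}{2}\;.
\]
The first factor equals $1$ if $\tau=s$ or if $\mu=0$. In either case,
\begin{equation}\label{eq:bsc-out}
  q(\xh)=m(\xh)\qquad\text{and}\qquad
  q(y|\xh)=\tfrac12\big(1+\rho\tau\,y\xh\big)\;.
\end{equation}
So $(r,m)$ is an IB root when $\tau=s$, that is, at
\[
  \beta(s):=\frac{\artanh s}{\rho\artanh(\rho s)}\;.
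\]
This function is smooth and positive, and tends to infinity as $s\to1$. Its derivative
is therefore positive on some interval. There, $s$ is a differentiable function of
$\beta$ with $\frac{ds}{d\beta}>0$, which gives a path of roots as in Theorem
\ref{thm:ode}.

If $\mu>0$, then $\frac{d}{ds}m(1)=-\frac{\mu}{2s^2}\neq0$, and so $\bm u\ne\bm 0$.

If $\mu=0$, then $m\equiv\frac12$, and so $\bm u=\bm 0$. In this case
\eqref{eq:bsc-out} holds for all $\beta$ with the input $(r,m)$ held fixed.
Differentiating it at $\beta=\beta(s)$ gives
\[
  b_{y,\xh}=\frac{\partial\log q(y|\xh)}{\partial\beta}
  =\frac{\rho\kappa\,(1-s^2)\,y\xh}{1+\rho s\,y\xh}\neq0\;.
\]
The test case of \cite{agmonIB} is $\mu=0$ and $\rho=0.4$.

\begin{thebibliography}{99}

\bibitem{agmonIB}
S.~Agmon.
The Information Bottleneck's ordinary differential equation: first-order root-tracking
for the IB.
arXiv:2306.09790, 2023. Journal version: \textit{Entropy}, 25(10):1370, 2023.

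\bibitem{agmonThesis}
S.~Agmon.
PhD thesis, The Hebrew University of Jerusalem, 2022. Cited after \cite{agmonIB}.

\bibitem{agmonRD}
S.~Agmon.
Root tracking for rate-distortion: approximating a solution curve with higher implicit
multivariate derivatives.
arXiv:2206.11369, 2022.

\bibitem{abot}
S.~Agmon, E.~Benger, O.~Ordentlich, and N.~Tishby.
Critical slowing down near topological transitions in rate-distortion problems.
In \textit{IEEE International Symposium on Information Theory}, 2021. arXiv:2103.02646.

\bibitem{dlr}
A.~P. Dempster, N.~M. Laird, and D.~B. Rubin.
Maximum likelihood from incomplete data via the EM algorithm.
\textit{Journal of the Royal Statistical Society, Series B}, 39(1):1--38, 1977.

\bibitem{elidan}
G.~Elidan and N.~Friedman.
The Information Bottleneck EM algorithm.
In \textit{Uncertainty in Artificial Intelligence}, 2003. arXiv:1212.2460.

\bibitem{fisher}
R.~A. Fisher.
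Theory of statistical estimation.
\textit{Proceedings of the Cambridge Philosophical Society}, 22:700--725, 1925.

\bibitem{louis}
T.~A. Louis.
Finding the observed information matrix when using the EM algorithm.
\textit{Journal of the Royal Statistical Society, Series B}, 44(2):226--233, 1982.

\bibitem{parker}
A.~E. Parker, T.~Gedeon, and A.~G. Dimitrov.
Annealing and the rate distortion problem.
In \textit{Advances in Neural Information Processing Systems 15}, 2002.

\bibitem{tishby}
N.~Tishby, F.~C. Pereira, and W.~Bialek.
The information bottleneck method.
In \textit{37th Allerton Conference on Communication, Control, and Computing},
pages 368--377, 1999.

\bibitem{wang}
Q.~Wang.
Relaxation kernel, spectral dissipation, and global convergence of Blahut--Arimoto
dynamics.
arXiv:2604.25106, 2026.

\bibitem{ww}
H.~S. Witsenhausen and A.~D. Wyner.
A conditional entropy bound for a pair of discrete random variables.
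\textit{IEEE Transactions on Information Theory}, 21(5):493--501, 1975.

\bibitem{wu}
T.~Wu and I.~Fischer.
Phase transitions for the Information Bottleneck in representation learning.
In \textit{International Conference on Learning Representations}, 2020.
arXiv:2001.01878.

\end{thebibliography}

\end{document}
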